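# Transformed P-values for estimating the null proportion: an exact bias criterion, and the sharp asymptotic variance cost for completely monotone densities and t- and F-tests

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** The proportion $\pi_0$ of true null hypotheses can be estimated by an average of transformed $P$-values. Dalmasso, Broët and Moreau (2005) stated conditions under which a transformation does not increase the bias. Their theorem does not say how much bias can be removed, or at what cost in variance.

**Results:** We show that their conditions need a correction, and replace them by a necessary and sufficient one. We then consider uniform null $P$-values in two models: completely monotone densities, and $F$-tests (including two-sided $t$-tests) with arbitrary effect sizes. Let $f$ be the marginal density. An explicit transformation stays conservative and multiplies the bias above the usual bound $f(1)$ by at most $\varepsilon$, for all alternatives in the model at once. As $\varepsilon\to0$, the least possible null variance per observation is $\{K+o(1)\}\ln^d(1/\varepsilon)$, and our transformation attains it. Here $K$ is explicit, and $d$ is 2 in the first model and the numerator degrees of freedom in the second. Non-negative transformations need a variance of order at least $\varepsilon^{-d/2}$. For $m$ independent $P$-values, the estimator also attains the asymptotic minimax risk for $f(1)$ in both models, which is $K(\frac12\ln m)^d/m$.

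## 1 INTRODUCTION

Estimates of the false discovery rate (FDR; Benjamini and Hochberg, 1995) depend on the proportion $\pi_0$ of true null hypotheses. Dalmasso et al. (2005) estimate it by averaging $\varphi(P_i)/E_0\varphi(P)$ over the $m$ tests. Write $E_0,E_1$ for expectations under the null and alternative densities $f_0,f_1$. Their main theorem asserts that, for non-increasing densities and suitable convex $\varphi$,

$$
\frac{E_1\varphi(P)}{E_0\varphi(P)}\le \frac{E_1P}{E_0P}. \tag{1}
$$

Their Location Based Estimator (LBE) uses $\chi_n(p)=\{-\ln(1-p)\}^n/n!$, whose null variance is $\binom{2n}{n}-1$.

The estimators of Storey (2002) and Pounds and Cheng (2006) are also built from non-negative transformations. Meah and Döhler (2023) proved plug-in FDR control for a general class of this kind. Gao and Roquain (2026) study minima of Storey's estimators, and Ignatiadis et al. (2026) improve the resulting testing procedures. Neuvial (2013) viewed the problem as estimation of the marginal density at one. Kernels of order $k$ then give a mean square error of order $m^{-2k/(2k+1)}$, with no guarantee on the sign of the bias. Other bias reductions use a convex density (Langaas et al., 2005) or the distribution of the test statistics (Ruppert et al., 2007; Jin, 2008; Cheng et al., 2015). To our knowledge, the least variance at which the bias can be reduced by a given factor, for all alternatives at once, has not been determined.

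We first characterize (1) in its original setting. We then find this least variance, with its leading constant, in two nonparametric models. The first contains the beta-uniform mixtures of Pounds and Morris (2003). The second contains the two-sample $t$-tests used by Dalmasso et al., under normal errors.

The method has two precedents. Fourier cut-off kernels are known to be efficient for densities analytic in a strip (Golubev and Levit, 1996). Brown and Grabovsky (2024, Theorem 4.1) solved a related deterministic problem: a function in the unit ball of the Hardy space of the right half-plane, with $L^2(0,1)$ norm at most $\varepsilon$, has largest possible value at 1 asymptotic to $(\sqrt2/\pi)\varepsilon|\ln\varepsilon|$. Their constant is our $K^{1/2}$ for the $F_{2,2}$ test. Our problem also requires a bias of fixed sign, relative control for arbitrarily weak and strong effects, and least favourable densities that are mixtures from the model.

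Section 2 sets out the framework, and Section 3 characterizes (1). Section 4 gives the estimator and the main theorem. Sections 5 and 6 contain comparisons and examples, and Section 7 a discussion. Proofs are in the Appendix.

## 2 GENERAL FRAMEWORK

Except in Theorem 1, null $P$-values are uniform, so the marginal density is $f=\pi_0+(1-\pi_0)f_1$. We write $f(1)$ for its left limit at one. A *transformation* is a function $\varphi$ with $\int_0^1\varphi=1$ that is integrable against every density under consideration. Put

$$
\hat\pi_0(\varphi)=\frac1m\sum_{i=1}^m\varphi(P_i),\qquad
\mathcal B_f(\varphi)=\int_0^1\varphi(p)\{f(p)-f(1)\}\,dp .
$$

Then

$$
E\hat\pi_0(\varphi)=f(1)+\mathcal B_f(\varphi)
=\pi_0+(1-\pi_0)\{f_1(1)+\mathcal B_{f_1}(\varphi)\}.
$$

The value $f(1)$ is the usual upper bound for $\pi_0$. We call $\mathcal B_f(\varphi)$ the *excess bias*.

**Model CM.** The density is completely monotone: $(-1)^kf^{(k)}\ge0$ on $(0,1)$ for all $k\ge 0$. By Bernstein's theorem (Widder, 1941, Chapter IV), this means that it is a power series in $x=1-p$ with non-negative coefficients. It is therefore a mixture of

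$$
L_\lambda(x)=(\lambda+1)x^\lambda,\qquad \lambda=0,1,2,\dots
$$

In this model we set $X=1-P$, $d=2$ and $a=b=1$.

**Model F.** The $P$-value comes from an $F$ statistic with fixed degrees of freedom $d,\nu\ge1$. The noncentrality $2\lambda$ has an arbitrary distribution on $[0,\infty)$. Two-sided $t$-tests correspond to $d=1$. Set $a=d/2$, $b=\nu/2$ and $X=dF/(dF+\nu)$. As a function of $x$, the density of $P$ is a mixture of

$$
L_\lambda(x)=e^{-\lambda}\sum_{j\ge0}\frac{(a+b)_j}{(a)_j}\frac{(\lambda x)^j}{j!},\qquad\lambda\ge0,
$$

where $(a)_j$ is the rising factorial.

In both models, $X$ has the Beta$(a+N,b)$ law given an integer $N$. In model CM, $N=\lambda$; in model F, $N$ is Poisson with mean $\lambda$. The $P$-value is the upper Beta$(a,b)$ tail at $X$. Each model is a convex set of non-increasing densities containing the uniform density $L_0$, so $f$ belongs to it whenever $f_1$ does.

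## 3 TRANSFORMATIONS THAT REDUCE THE BIAS

The conditions of Dalmasso et al. are that $\varphi$ be convex, finite at 0 and infinite at 1, with $\varphi(E_0P)\ge E_0P$. They do not suffice for (1). Take $\varphi(p)=1-\ln(1-p)$, $f_0$ uniform, and $f_1$ uniform on $[0,1/4]$. The left side of (1) exceeds $1/2$, while the right side is $1/4$.

The correct condition follows from Khinchine's classical representation of non-increasing densities as mixtures of uniform ones. Write $\Phi(t)=\int_0^t\varphi$.

**Theorem 1.** *Let $f_0$ be a non-increasing density, positive on $(0,1)$. Let $\varphi$ be continuous on $[0,1)$, with $E_0|\varphi|<\infty$ and $E_0\varphi>0$. Then (1) holds for every non-increasing density $f_1$ with $\lim_{p\to1}f_1/f_0\le1$ if and only if*

$$
\Phi(t)\le\frac{E_0\varphi}{2E_0P}\,t^2\qquad(0<t<1). \tag{2}
$$

*If $f_0$ is uniform and $\varphi$ is convex, (2) is equivalent to $\varphi(0)\le0$. If $f_0$ is strictly decreasing, (2) holds only when $\varphi(p)$ is proportional to $p$.*

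In particular, every $\chi_n$ satisfies (1) under a uniform null.

Now take a reference transformation $\chi$, equal to $2p$ or to some $\chi_n$. For $0<\varepsilon<1$, we ask for the stronger property

$$
0\le\mathcal B_f(\varphi)\le\varepsilon\,\mathcal B_f(\chi)\qquad\text{for every $f$ in the model.} \tag{3}
$$

The left inequality makes the estimator conservative. The right inequality would reduce to (1) for $\chi=2p$ and $\varepsilon=1$.

Monotonicity alone cannot give (3). If $f$ is uniform on $[0,t]$, the excess bias of every transformation tends to 1 as $t\uparrow1$. A smaller model is therefore necessary.

## 4 PROPOSED ESTIMATOR

Define $v\ge0$ and a constant $\kappa$ by

$$
x=\tanh^2(v/2),\quad\kappa=\tfrac14\quad\text{(CM)};\qquad
x=1-\frac1{\cosh v},\quad\kappa=\tfrac12\quad\text{(F)}.
$$

In both cases $x\sim\kappa v^2$ as $v\to0$. We identify a function of $v$ with the radial function of $\xi\in\mathbb R^d$ obtained by setting $v=|\xi|$. Let $\rho$ be the radial density on $\mathbb R^d$ under which $|\xi|$ has the null law of $v$. With $J_a$ the Bessel function, put

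$$
D_\tau(v)=\frac1{(2\pi)^d}\int_{|\omega|\le\tau}e^{iv\omega_1}d\omega
=\Big(\frac{\tau}{2\pi v}\Big)^{a}J_a(\tau v),\qquad h(v)=e^{-b(\cosh v-1)},
$$

$$
\psi_\tau=\frac{hD_\tau}{Z_\tau\,\rho},\qquad Z_\tau=\int_{\mathbb R^d}hD_\tau .
$$

We have $Z_\tau\to1$ as $\tau\to\infty$. For large $\tau$, the function $\psi_\tau$ is thus a transformation of $p$, and it is bounded. The proposed transformation is

$$
\varphi_\varepsilon=\Big(1-\frac\varepsilon2\Big)\psi_\tau+\frac\varepsilon2\,\chi,\qquad
\tau=\frac2\pi\ln\frac1\varepsilon+\sqrt{\ln\frac1\varepsilon}. \tag{4}
$$

The first term has almost no excess bias. The second makes what remains non-negative.

Let $\mathcal V(\varepsilon)$ be the infimum of $\operatorname{Var}_0\varphi(P)$ over all transformations satisfying (3), and let

$$
K=\frac{\Gamma(b)}{\Gamma(a+1)\,\Gamma(a+b)\,(\pi^2\kappa)^{a}} .
$$

**Theorem 2.** *Consider model CM or model F. Let $\chi=2p$, or $\chi=\chi_n$ for a fixed $n\ge1$.*

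*(a) For all sufficiently small $\varepsilon$, $\varphi_\varepsilon$ satisfies (3). If $d\le2$, it also satisfies (1) for every non-increasing $f_1$, whether or not $f_1$ is in the model.*

*(b) As $\varepsilon\to0$, with the supremum taken over the model,*

$$
\mathcal V(\varepsilon)\sim\sup_f\operatorname{Var}_f\varphi_\varepsilon(P)\sim K\ln^d(1/\varepsilon).
$$

*(c) Let $\hat\pi$ be any statistic of $m$ independent $P$-values with density $f$. If $0\le E_f\hat\pi-f(1)\le\varepsilon\mathcal B_f(\chi)$ throughout the model, then $\operatorname{Var}_0\hat\pi\ge\mathcal V(\varepsilon)/m$.*

Part (a) needs no independence between tests. For model CM and for $t$-tests, it retains the conclusion of Dalmasso et al. under a uniform null and adds the factor $\varepsilon$ within the model. Part (c) shows that nonlinear estimators, including those with data-driven tuning, cannot meet the requirement at a lower cost.

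The estimator remains optimal when competitors have no constraint on their bias.

**Theorem 3.** *In model CM or model F, for $m$ independent $P$-values with density $f$,*

$$
\inf_{\hat\pi}\sup_fE_f\{\hat\pi-f(1)\}^2\sim\frac Km\Big(\frac{\ln m}2\Big)^d\qquad(m\to\infty).
$$

*This risk is attained asymptotically by $\hat\pi_0(\varphi_\varepsilon)$ with $\varepsilon=m^{-1/2}$.*

## 5 COMPARISON WITH OTHER ESTIMATORS

LBE of high order can be improved exponentially in both excess bias and variance.

**Corollary.** *In either model, for all large $n$, some transformation $\varphi$ satisfies*

$$
0\le\mathcal B_f(\varphi)\le2^{-n}\mathcal B_f(\chi_n),\qquad \operatorname{Var}_f\varphi(P)\le C(n\ln n)^d
$$

*for every $f$ in the model, with $C$ independent of $n$ and $f$. By contrast, $\operatorname{Var}_f\chi_n(P)\ge\pi_0\{\binom{2n}n-1\}$.*

The negative values of $\psi_\tau$ are essential for this gain.

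**Proposition 1.** *In either model, let $\varphi$ be a transformation with $\Phi\ge0$. If it satisfies (3), then $E_0\varphi^2\ge c\,\varepsilon^{-d/2}$. Whether or not it satisfies (3), for independent $P$-values,*

$$
\sup_fE_f\{\hat\pi_0(\varphi)-f(1)\}^2\ge c\,m^{-4/(d+4)}.
$$

*The constant $c>0$ depends only on the model.*

The hypothesis holds for all non-negative transformations. These include those of LBE, of Storey's estimator at any fixed threshold, and of the class of Meah and Döhler. It also holds for any transformation that is conservative for every non-increasing $f_1$.

Finally, no conservative transformation stays at or below $f(1)$ for all alternatives.

**Proposition 2.** *In neither model is there a transformation with $0\le E_1\varphi(P)\le f_1(1)$ for every $f_1$ in the model.*

## 6 EXAMPLES

In model CM, $K=4/\pi^2$ and

$$
\psi_\tau(p)=\frac{\tau J_1(\tau v)}{Z_\tau\,p\sqrt{1-p}}\,e^{-2(1-p)/p},\qquad v=2\operatorname{artanh}\sqrt{1-p}.
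$$

The minimax risk is asymptotic to $(\ln m)^2/(\pi^2m)$. Non-negative transformations cannot do better than order $m^{-2/3}$.

For a two-sided $t$-test with statistic $T$ and null density $t_\nu$,

$$
\psi_\tau=\frac{2\sin(\tau v)}{\pi Z_\tau v}\,\frac{e^{-T^2/2}}{t_\nu(T)\sqrt{2\nu+T^2}},\qquad v=\operatorname{arcosh}(1+T^2/\nu).
$$

Here $K=(2/\pi)^{3/2}\,\Gamma(\nu/2)/\Gamma\{(\nu+1)/2\}$, which is about $0.172$ for two groups of ten samples. The minimax risk is asymptotic to $K\ln m/(2m)$. Non-negative transformations cannot do better than order $m^{-4/5}$.

## 7 DISCUSSION

Under monotonicity alone, Theorem 1 settles which transformations satisfy (1), and no uniform factor below one is possible. In models CM and F, every factor is possible, at a variance cost that is a power of a logarithm.

The results have three limitations. The optimality statements are asymptotic, and we have not studied the choice of $\tau$ for moderate $m$. They concern the bound $f(1)$; estimating $\pi_0$ itself under restrictions on the effect sizes is a different problem. Conservativeness holds in expectation and within the model, and we do not claim finite-sample FDR control for the plug-in procedure.

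## 8 APPENDIX

Put $s=a+b\ge1$. The positive constants $c,C$ depend only on the model and may change from line to line. A subscript $\lambda$ refers to the density $L_\lambda$.

### 8.1 Proof of Theorem 1

Let $\delta(p)=\varphi(p)/E_0\varphi-p/E_0P$ and $\Delta(t)=\int_0^t\delta$. Then (1) reads $E_1\delta\le0$, and (2) reads $\Delta\le0$. Taking $f_1$ uniform on $[0,t]$ proves necessity.

Conversely, let $t_y$ be the length of the interval $\{f_1>y\}$. For $u<1$, Fubini's theorem gives

$$
\int_0^u\delta f_1=\int_0^\infty\Delta\{\min(u,t_y)\}\,dy\le0. \tag{5}
$$

Since $f_1\le2f_0$ near 1, the function $\delta f_1$ is integrable. Letting $u\to1$ proves sufficiency.

If $f_0$ is uniform and $\varphi$ is convex, then $\Delta(t)/t=\int_0^1\delta(tu)\,du$ is convex. Its limits at 0 and 1 are $\delta(0)$ and 0. It is therefore non-positive exactly when $\varphi(0)\le0$.

Suppose that $f_0$ is strictly decreasing and $\Delta\le0$. Apply (5) with $f_1=f_0$; the left side tends to $E_0\delta=0$. For every interval $I\subset(0,1)$ of positive length, $\{y:t_y\in I\}$ has positive measure. Hence the continuous function $\Delta$ is nowhere negative, and $\delta=0$. ∎

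### 8.2 Bias and variance of $\psi_\tau$

The Beta$(a,b)$ law and the definition of $v$ give

$$
1-x\ge e^{-v},\qquad p\ge c(1-x)^b,\qquad 1-p\le Cx^a\le Cv^d. \tag{6}
$$

They also show that $\rho$ is continuous, that $\rho(v)\ge ce^{-Cv}$, and that $\rho(0)=(\kappa/\pi)^a\Gamma(s)/\Gamma(b)$. In particular, $\psi_\tau$ is continuous on $0\le p\le1$. Since $D_\tau(0)=\pi^a\tau^d/\{(2\pi)^d\Gamma(a+1)\}$,

$$
D_\tau(0)/\rho(0)=K(\pi\tau/2)^d. \tag{7}
$$

The function $h$ is a Schwartz function on $\mathbb R^d$, so $Z_\tau\to h(0)=1$. From now on $\tau\ge2$ is large enough that $1/2\le Z_\tau\le2$.

**Lemma 1.** *For all $n\ge1$ and all $f$ in the model,*

$$
|\mathcal B_f(\psi_\tau)|\le(n\tau)^{Cn}e^{-\pi\tau/2}\,\mathcal B_f(p^n/n!).
$$

**Proof.** By mixing, it is enough to treat $f=L_\lambda$ with $\lambda>0$.

*(1) A bound for complex $v$.* Let $\sigma=\pi/2-1/\tau$ and $\gamma=\cos\sigma\ge1/(2\tau)$. For $|\operatorname{Im}v|\le\sigma$, put $y=\cosh(\operatorname{Re}v)$. Then $\operatorname{Re}\cosh v\ge\gamma y$ and $|\cosh v|\le y$. Fix an integer $M>b$. We claim that

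$$
|L_\lambda(x)-L_\lambda(0)|\le\tau^C\lambda(1+\lambda)^Me^{-\lambda\gamma/y}. \tag{8}
$$

In model CM, $\lambda\ge1$, and the claim follows from

$$
|x|=\frac{y-\cos\operatorname{Im}v}{y+\cos\operatorname{Im}v}\le1-\frac\gamma y .
$$

In model F, let $Y$ have the Beta$(s,M-b)$ law. Then $(s)_j/(a)_j=E(Y^j)\,(a+j)_M/(a)_M$. The last ratio is a polynomial of degree $M$ in $j$. Hence, for a fixed polynomial $R$ of degree $M$,

$$
L_\lambda(x)=e^{-\lambda}E\{R(\lambda xY)e^{\lambda xY}\}. \tag{9}
$$

We have $|x|\le2/\gamma$ and $\operatorname{Re}(1-x)\ge\gamma/y$. It follows that $\operatorname{Re}(1-ux)\ge\gamma/y$ for $0\le u\le1$. Differentiating (9) in $x$ and integrating along the segment $[0,x]$ proves (8).

*(2) Fourier decay.* Let $H=h\,\{L_\lambda(x)-L_\lambda(0)\}$. It is even and holomorphic in $|\operatorname{Im}v|<\pi/2$. Since $|h|\le e^{b-b\gamma y}$ and $by/2+\lambda/y\ge\sqrt{2b\lambda}$, (8) gives

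$$
|H(v)|\le\tau^C\,W_\lambda\,e^{-b\gamma y/2},\qquad W_\lambda=\lambda(1+\lambda)^Me^{-c\sqrt\lambda/\tau}.
$$

For $\zeta=\xi+i\eta\in\mathbb C^d$, define $v$ up to sign by $v^2=\sum_j\zeta_j^2$. Then

$$
(\operatorname{Im}v)^2=\tfrac12(|v^2|-\operatorname{Re}v^2)\le|\eta|^2,\qquad
2y\ge(\operatorname{Re}v)^2\ge|\xi|^2-|\eta|^2 .
$$

Thus the radial function $H$ extends holomorphically to $|\eta|<\pi/2$. Uniformly for $|\eta|\le\sigma$, it has Gaussian decay in $\xi$, and $\int|H(\xi+i\eta)|\,d\xi\le\tau^CW_\lambda$. Shifting the contour in $\hat H(\omega)=\int H(\xi)e^{-i\omega\cdot\xi}d\xi$ by $-i\sigma\omega/|\omega|$ gives

$$
|\hat H(\omega)|\le\tau^CW_\lambda e^{-\sigma|\omega|}.
$$

Because $H(0)=0$, we have $\int\hat H=0$. Therefore

$$
|\mathcal B_\lambda(\psi_\tau)|=\frac1{Z_\tau}\Big|\int D_\tau H\Big|
=\frac{1}{(2\pi)^dZ_\tau}\Big|\int_{|\omega|>\tau}\hat H\Big|
\le\tau^Ce^{-\pi\tau/2}W_\lambda. \tag{10}
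$$

*(3) The reference bias.* We have $\mathcal B_\lambda(p^n)=E_\lambda(P^n;N\ge1)$. In both models,

$$
\Pr(N\ge1)\ge\lambda/(1+\lambda),\qquad E(N\mid N\ge1)\le1+\lambda.
$$

Moreover,

$$
E\{\ln(1-X)\mid N=j\}=\frac{\Gamma'(b)}{\Gamma(b)}-\frac{\Gamma'(s+j)}{\Gamma(s+j)}\ge-C-\ln(s+j).
$$

By (6) and Jensen's inequality, $E_\lambda(\ln P\mid N\ge1)\ge-C-b\ln(1+\lambda)$. A second use of Jensen's inequality gives

$$
\mathcal B_\lambda(p^n)\ge c^n\lambda(1+\lambda)^{-bn-1}.
$$

Divide (10) by this bound. The lemma follows from $n!\le n^n$ and

$$
\sup_{\lambda\ge0}\,(1+\lambda)^{M+1+bn}e^{-c\sqrt\lambda/\tau}\le(n\tau)^{Cn}.\qquad∎
$$

**Lemma 2.** *As $\tau\to\infty$, $\sup_fE_f\psi_\tau^2\le\{1+o(1)\}K(\pi\tau/2)^d$.*

**Proof.** Every density in the model is at most $\bar L(x)=\sum_j\{(s)_j/(a)_j\}x^j$. This function equals 1 at zero and is at most $C(1-x)^{-b-1}$. By (6), $h^2\bar L/\rho$ is bounded and continuous on $\mathbb R^d$.

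By Plancherel's theorem, $D_\tau^2/D_\tau(0)$ is a probability density. By scaling, it concentrates at the origin as $\tau\to\infty$. Hence

$$
E_f\psi_\tau^2\le Z_\tau^{-2}\int D_\tau^2\,h^2\bar L/\rho\sim D_\tau(0)/\rho(0),
$$

and (7) concludes the proof. ∎

**Lemma 3.** *If $d\le2$ and $\tau$ is large, then $\Psi(t)=\int_0^t\psi_\tau\,dp\le t^2$ for $0<t<1$.*

**Proof.** Let $S(y)=\int_{|\xi|\le y}D_1$. It equals $(2/\pi)\int_0^y(\sin u)/u\,du$ for $d=1$, and $1-J_0(y)$ for $d=2$. In both cases $S>0$ on $(0,\infty)$, $S(y)/y^d$ has a positive limit at zero, and $S(y)\to1$ at infinity.

Let $v$ correspond to $p=t$. Since $h$ decreases to zero, integration by parts gives

$$
\Psi(t)=\frac1{Z_\tau}\int_v^\infty h(u)\,dS(\tau u)\le4h(v)\sup_{y\ge\tau v}|S(y)-1|.
$$

By (6), $h(v)\le Ct^2$. So there is a constant $A$, independent of $\tau$, such that $\Psi(t)\le t^2$ whenever $\tau v\ge A$.

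If $\tau v<A$, integration by parts and the positivity of $S$ give

$$
1-\Psi(t)=\frac1{Z_\tau}\int_0^vh(u)\,dS(\tau u)\ge\tfrac12h(v)S(\tau v)\ge c(\tau v)^d .
$$

On the other hand, $1-t^2\le Cv^d$ by (6). The claim follows once $c\tau^d\ge C$. ∎

### 8.3 A least favourable perturbation

The lower bounds require a signed mixture of the $L_\lambda$ that resembles $D_\tau$. In model F we build it from Laguerre functions, through their generating function. Polyanskiy and Wu (2021) use related perturbations for Poisson mixtures. We write $\|\mu\|$ for the total variation norm.

**Lemma 4.** *Fix $0<r<1$. There are signed measures $\mu=\mu_\tau$ on the parameter set, of total mass zero, for which $g=\int L_\lambda\,d\mu(\lambda)$ is bounded and, as $\tau\to\infty$,*

$$
\|\mu\|\le C_re^{\pi\tau/2},\qquad g(0)\to1,\qquad E_0g^2\le\frac{1+o(1)}{r^aK(\pi\tau/2)^d}.
$$

*Here $g(0)$ is the value at $x=0$, that is, at $p=1$.*

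**Proof.** *(1) A basis.* Let $z=\tanh^2(v/2)$. Thus $z=x$ in model CM and $z=x/(2-x)$ in model F. Put $e_k=z^k$ in model CM and $e_k=(1-x/2)^{-s}z^k$ in model F. We claim that $e_k=\int L_\lambda\,d\mu_k$ for real measures $\mu_k$ with $\|\mu_k\|\le C_rr^{-k/2}$.

In model CM, $e_k=L_k/(k+1)$. In model F, for complex $|w|<1$, let $\theta=(1-w)/(1+w)$, so that $\operatorname{Re}\theta>0$. Set

$$
\gamma_w(\lambda)=(1+\theta)^a\lambda^{a-1}e^{-\theta\lambda}/\Gamma(a).
$$

For $0\le x<1$, termwise integration gives

$$
\int_0^\infty L_\lambda(x)\gamma_w(\lambda)\,d\lambda=\Big(1-\frac x{1+\theta}\Big)^{-s}
=(1-x/2)^{-s}(1-wz)^{-s}=\sum_k\frac{(s)_k}{k!}e_k(x)w^k .
$$

The $L^1$ norm of $\gamma_w$ is bounded on $|w|=\sqrt r$. By Cauchy's formula, its $k$th Taylor coefficient in $w$, which is real, has $L^1$ norm at most $C_rr^{-k/2}$. Since $(s)_k/k!\ge1$, the claim follows.

*(2) The perturbation.* The function $D_\tau$ is even and entire. Hence

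$$
Q(z)=D_\tau(2\operatorname{artanh}\sqrt z)/D_\tau(0)=\sum_kq_kz^k
$$

is holomorphic in the unit disc, with real coefficients. In that disc, $|\operatorname{Im}(2\operatorname{artanh}\sqrt z)|<\pi/2$. So $|Q|\le e^{\pi\tau/2}$, and $|q_k|\le e^{\pi\tau/2}$. The bounded function

$$
\tilde g(x)=e_0(x)Q(rz)=\sum_kq_kr^ke_k(x)
$$

is therefore a signed mixture of norm at most $C_re^{\pi\tau/2}$, and $\tilde g(0)=1$.

*(3) Its second moment.* Define $u$ by $\tanh(u/2)=\sqrt r\tanh(v/2)$. Then $\tilde g=e_0D_\tau(u)/D_\tau(0)$. Near the origin, the null law of $u$ corresponds to a continuous radial density on $\mathbb R^d$, with value $r^{-a}\rho(0)$ at zero. Outside any fixed neighbourhood of the origin, the bound $|J_a(y)|\le Cy^{-1/2}$ gives $D_\tau(u)^2=O(\tau^{d-1})=o\{D_\tau(0)\}$. The concentration used in Lemma 2 now yields

$$
E_0\tilde g^2\sim r^{-a}\rho(0)/D_\tau(0).
$$

In particular, $E_0\tilde g\to0$. Take $g=\tilde g-(E_0\tilde g)L_0$ and use (7). The total mass of the corresponding measure is $E_0g=0$. ∎

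### 8.4 Proof of Theorem 2

*(a)* We have $\chi\ge p^n/n!$, taking $n=1$ when $\chi=2p$. For $\tau$ as in (4), $(n\tau)^{Cn}e^{-\pi\tau/2}=o(\varepsilon)$. For small $\varepsilon$, Lemma 1 therefore gives

$$
|\mathcal B_f(\psi_\tau)|\le(\varepsilon/2)\,\mathcal B_f(\chi)
$$

throughout the model. By linearity, $\varphi_\varepsilon$ satisfies (3).

If $d\le2$, then $\psi_\tau$ satisfies (2) by Lemma 3, and $\chi$ does so by Theorem 1. Their convex combination also satisfies (2), and hence (1).

*(b)* Since $\chi$ is non-negative and increasing while $f$ is non-increasing, $E_f\chi\le1$ and $E_f\chi^2\le E_0\chi^2$. Part (a), Lemma 2 and Minkowski's inequality give

$$
\mathcal V(\varepsilon)\le\sup_f\operatorname{Var}_f\varphi_\varepsilon\le\{1+o(1)\}K\ln^d(1/\varepsilon).
$$

Conversely, let $\varphi$ satisfy (3), so that $|\mathcal B_\lambda(\varphi)|\le\varepsilon$ for all $\lambda$. Apply Lemma 4 with $\pi\tau/2=r\ln(1/\varepsilon)$. Fubini's theorem applies because $|\mu|/\|\mu\|$ defines a density in the model. Thus

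$$
E_0(\varphi g)=g(0)+\int\mathcal B_\lambda(\varphi)\,d\mu(\lambda)\ge g(0)-C_r\varepsilon^{1-r}=1-o(1),
$$

uniformly in $\varphi$. Since $E_0g=0$, the Cauchy–Schwarz inequality gives

$$
\operatorname{Var}_0\varphi\ge\{1-o(1)\}\,r^{a+d}K\ln^d(1/\varepsilon).
$$

Let $\varepsilon\to0$ and then $r\to1$.

*(c)* We use Hájek's projection, and may assume that $\operatorname{Var}_0\hat\pi<\infty$. The hypothesis at the uniform density gives $E_0\hat\pi=1$. Put

$$
u_i(p)=E_0(\hat\pi\mid P_i=p)-1,\qquad \varphi=1+\sum_{i=1}^m u_i .
$$

Orthogonality and the Cauchy–Schwarz inequality give

$$
\operatorname{Var}_0\hat\pi\ge\sum_iE_0u_i^2\ge\operatorname{Var}_0\varphi/m.
$$

For $f$ in the model and $0<t<1$, the density $1-t+tf$ is also in the model. Integrability of $\hat\pi$ under it implies $E_f|\varphi|<\infty$. The expectation of $\hat\pi$ under it is a polynomial in $t$, equal to $1+t(E_f\varphi-1)+O(t^2)$. The hypothesis therefore reads

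$$
0\le t\,\mathcal B_f(\varphi)+O(t^2)\le t\,\varepsilon\mathcal B_f(\chi).
$$

Dividing by $t$ and letting $t\to0$ shows that $\varphi$ satisfies (3). Hence $\operatorname{Var}_0\varphi\ge\mathcal V(\varepsilon)$. ∎

### 8.5 Proof of Theorem 3

For $\varepsilon=m^{-1/2}$ and large $m$, the squared excess bias is at most $1/m$. Theorem 2(b) then gives the upper bound.

For the lower bound, apply Lemma 4 with $\pi\tau=r\ln m$. For $|t|\le\ell=(1-r)/\|\mu\|$, the measure

$$
r\delta_0+(1-r)|\mu|/\|\mu\|+t\mu
$$

is a probability measure. The corresponding density is at least $r$ and is affine in $t$, with slope $g$. Its value at $p=1$ has slope $g(0)$. The Fisher information of one observation is at most $E_0g^2/r$.

Give $t$ the prior density $\ell^{-1}\cos^2\{\pi t/(2\ell)\}$, whose Fisher information is $\pi^2/\ell^2=O(m^r)$. The van Trees inequality (Gill and Levit, 1995) states that the Bayes quadratic risk for $t$ is at least the reciprocal of the sum of the mean sample information and the prior information. Consequently, every estimator satisfies

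$$
\sup_fE_f\{\hat\pi-f(1)\}^2\ge\frac{g(0)^2}{mE_0g^2/r+O(m^r)}
\ge\{1-o(1)\}\,r^{1+a+d}\,\frac Km\Big(\frac{\ln m}2\Big)^d .
$$

Let $m\to\infty$ and then $r\to1$. ∎

### 8.6 Proofs of the comparisons

**Proof of the Corollary.** Use the convex combination in (4) with $\chi=\chi_n$ and $\varepsilon=2^{-n}$, but with $\tau=An\ln n$. If $A$ is a large enough constant, then $(n\tau)^{Cn}e^{-\pi\tau/2}\le\varepsilon/2$ for all large $n$. Lemma 1 gives the bias bound, as in Theorem 2(a).

Since $\varepsilon^2E_f\chi_n^2\le4^{-n}\binom{2n}n\le1$, Lemma 2 gives the variance bound. The last assertion follows from $\operatorname{Var}_f\chi_n\ge\pi_0\operatorname{Var}_0\chi_n$. ∎

**Proof of Proposition 1.** We may assume that $W=E_0\varphi^2$ is finite; note that $W\ge1$. By the Cauchy–Schwarz inequality,

$$
\Phi(t)\ge1-\sqrt{W(1-t)}\ge\tfrac12\qquad\text{for } t\ge1-1/(4W).
$$

Let $f^*$ be the density given by $L_1$. It is bounded, continuous and decreasing. By (6), $f^*(p)-f^*(1)\ge cx\ge c(1-p)^{2/d}$. Since $\Phi\ge0$,

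$$
\mathcal B_{f^*}(\varphi)=\int_0^1\Phi\,d(-f^*)\ge cW^{-2/d}.
$$

Under (3) the left side is at most $\varepsilon$, which proves the first claim. Considering the uniform density and $f^*$, the maximal risk is at least

$$
\max\{(W-1)/m,\;cW^{-4/d}\}\ge c\,m^{-4/(d+4)}.\qquad∎
$$

**Proof of Proposition 2.** We show that such a $\varphi$ would satisfy $E_0\{\varphi(P)X^j\}=0$ for all $j\ge1$. By the Weierstrass theorem this forces $\varphi=0$ almost everywhere, contradicting $E_0\varphi=1$.

In model CM, these identities follow from $L_j(0)=0$.

In model F, let $A(\lambda)=e^\lambda E_\lambda\varphi$. By (9), $A$ extends to an entire function with

$$
|A(\lambda)|\le C\,E_0|\varphi|\,(1+|\lambda|)^Me^{\max(\operatorname{Re}\lambda,0)}.
$$

By hypothesis, $0\le A\le1$ on the positive axis. Apply the Phragmén–Lindelöf principle to $A(\lambda)/(1+\lambda)^M$ in each of the two right quadrants. Together with the displayed bound on the left half-plane, it shows that $A$ has polynomial growth in the whole plane. So $A$ is a polynomial. Being bounded on the positive axis, it is constant. Its Taylor coefficient of order $j\ge1$ is a positive multiple of $E_0\{\varphi(P)X^j\}$, which therefore vanishes. ∎
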